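# The Price of Adaptive Weights in Learning Globally Smooth Functions on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothest function that fits data on an unknown manifold can be sought with a point-cloud Laplacian penalty whose weights are Lagrange multipliers. The existing guarantee for this discretization restricts both the weights and the functions to smooth families. We remove both restrictions and determine the resulting error up to logarithmic factors. Take $N$ samples from a $d$-dimensional manifold, a bandwidth $h$, and let $k=Nh^d$. With the symmetric normalization of the Laplacian, the optimal Lipschitz constant is overestimated by a relative amount of order $k^{-2/3}$, apart from a bandwidth error of order $h$. This holds on every closed manifold of dimension at least two and for every smooth positive density. The exponent is the same throughout the usual one-parameter family of normalizations, with one exception: row normalization gives order $k^{-1}$.

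## 1 Introduction

Manifold regularization controls the average size of a gradient, whereas stability guarantees call for control of its maximum. Cerviño et al. (2023) connect the two. They minimize the manifold Lipschitz constant subject to a target loss, and observe that the dual problem is manifold regularization with adaptive weights. They then replace the manifold gradient by a Gaussian point-cloud Laplacian.

Their Proposition 3 justifies this replacement for weights that are bounded above and below with two bounded derivatives, and for functions with three bounded derivatives. It states no rate. As they note in their appendix, the conditions on the weights may be hard to ensure. The weights are fitted to the same sample that defines the Laplacian, so they can exploit its fluctuations. A flexible function class can in turn adapt to those fluctuations.

We determine the outcome of this competition. If each point has about $k$ effective neighbors, the point-cloud gradient of a fixed smooth function has noise of order $k^{-1/2}$. The saddle point is more accurate than that, but it is biased, and the order of the bias depends on how the kernel is normalized. The contributions are:

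- **(C1)** A lower bound. The Lipschitz constant is inflated by at least order $k^{-2/3}$ under the symmetric normalization, and by at least order $k^{-1}$ under row normalization (Section 3.1).
- **(C2)** Upper bounds that match both orders up to logarithms, uniformly over all Lipschitz functions (Section 3.2).
- **(C3)** The resulting error of the learning problem for all labelings, and the best attainable accuracy of the induced distance. This accuracy is $N^{-2/(2d+3)}$ for the symmetric normalization and $N^{-1/(d+1)}$ for row normalization (Section 3.3).

### Related Work

The closest work is Cerviño et al. (2023). Krishnan et al. (2020) also relate Lipschitz constraints to weighted Laplacians. Pointwise consistency of normalized graph Laplacians is classical (Hein et al., 2007).

The constraint studied here defines a graph metric of the type considered by Davies (1993). Asta (2021) proves consistency for a spectrally truncated estimator of this type, with upper bounds in terms of spectral errors. We know of no earlier rate, upper or lower, for the untruncated problem.

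Calder and Ettehad (2022) treat an equation built from one-sided differences, and Bungert et al. (2022) treat the graph infinity Laplacian. Those schemes are monotone and have comparison principles, which our two-sided constraint lacks. For the linear graph Laplacian, Armstrong and Venkatraman (2023) use homogenization to go beyond pointwise consistency.

The exponent $2/3$ has a counterpart in physics. Fronts in a weakly random medium speed up by the $4/3$ power of the noise amplitude (Kerstein and Ashurst, 1992; Mayo and Kerstein, 2007). The balance between detour cost and random gain in Appendix B is theirs. Our task is to show that the nonlocal learning problem contains such a medium, that the medium is the row sum of the kernel, and that all other first-order noise can be cancelled.

## 2 Constraining Lipschitz Constants on Point Clouds

Let $x_1,\dots,x_N$ be independent samples from a density $p$ on a $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$ with geodesic distance $d_{\mathcal M}$. Put
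$$g(z)=(2\pi)^{-d/2}e^{-|z|^2/2},\qquad G(x,y)=h^{-d}g\Big(\frac{x-y}{h}\Big),\qquad q(x)=\frac1N\sum_jG(x,x_j).$$

**Definition 1 (Point-cloud gradient).** For $\beta\in[0,1]$, let
$$W_j(x)=\frac{G(x,x_j)}{N\,q(x)^{1-\beta}q(x_j)^\beta},\qquad \Gamma f(x)=\frac1{h^2}\sum_jW_j(x)\big(f(x_j)-f(x)\big)^2.$$
We call $\beta=1/2$ the *symmetric normalization* and $\beta=0$ the *row normalization*.

Suppose that the first $n\le N$ points carry labels, and let $\mathcal R(f)=\frac1n\sum_{i\le n}\ell(f(x_i),y_i)$. We compare the problem on the true manifold with its point-cloud version:
$$P(\epsilon)=\inf_{\mathcal R(f)\le\epsilon}\operatorname{Lip}_{\mathcal M}(f)^2,\qquad \hat P(\epsilon)=\inf_{\mathcal R(f)\le\epsilon}\ \max_i\Gamma f(x_i).\tag{1}$$
The infima range over all functions. Both problems use the same labels, so their difference is the error due to the point cloud alone. For a convex loss and a strictly feasible $\epsilon$, finite-dimensional convex duality gives
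$$\hat P(\epsilon)=\sup_{\substack{\mu,\lambda\ge0\\ \sum_i\lambda_i=N}}\ \inf_f\Big\{\mu\big(\mathcal R(f)-\epsilon\big)+\frac1N\sum_i\lambda_i\Gamma f(x_i)\Big\}.\tag{2}$$

**Remark 1 (Relation to the original method).** Problem (2) is the empirical dual of Cerviño et al. with $\|\nabla_{\mathcal M}f\|^2$ replaced by $\Gamma f$. Take $\beta=1/2$ and their temperature $t=h^2/2$. The penalty is then the Dirichlet form of their point-cloud Laplacian, with edge $ij$ multiplied by $(\lambda_i+\lambda_j)/2$. They omit the self-loop from one of the two degrees. This changes $\Gamma$ by a factor $1+O(1/(Nh^d))$ and affects none of our results for $\beta>0$. Their implementation uses neighbor difference quotients to update $\lambda$. We study the exact saddle value (2), in which both players use the same Lagrangian.

## 3 Sharp Bounds for Learning with Adaptive Weights

**Assumption 1.** The manifold $\mathcal M$ is smooth, embedded, compact, connected and without boundary, and $d\ge2$. The density $p$ is smooth and positive.

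**Assumption 2.** We have $k:=Nh^d\ge(\log N)^{C_0}$, $h\le(\log N)^{-C_0}$ and $N\ge N_0$, where $C_0$ and $N_0$ are sufficiently large constants.

Constants depend only on $\mathcal M$, $p$ and $\beta$ unless stated otherwise. We write $\tilde O(a)$ for a quantity of absolute value at most $a(\log N)^C$, and define
$$\eta=\begin{cases}k^{-2/3},&0<\beta\le1,\\ k^{-1},&\beta=0.\end{cases}$$
Under Assumptions 1 and 2, the four propositions below hold on a single event of probability at least $1-1/N$. This event depends only on the points $x_i$.

### 3.1 A Lower Bound on the Bias

**Proposition 1.** For every $f$ with $\max_i\Gamma f(x_i)\le1$, there is a $(1-c\eta)$-Lipschitz function $\bar f$ on $\mathcal M$ such that $\max_i|f(x_i)-\bar f(x_i)|=\tilde O(h)$.

The point-cloud constraint is therefore tighter than the constraint it replaces. It bounds the growth of $f$ along each curve by the length of that curve in a random metric. One part of the noise in this metric is a derivative along the curve, and it integrates away. The other part is the row sum $\sum_jW_j$, and small detours can exploit it. Row normalization makes the row sum constant, which leaves only a second-order effect.

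### 3.2 A Matching Upper Bound

**Proposition 2.** For every 1-Lipschitz $f$ on $\mathcal M$, there is a function $\hat f$ with $\|\hat f-f\|_\infty=\tilde O(h)$ and $\sup_{x\in\mathcal M}\Gamma\hat f(x)\le1+\tilde O(\eta+h)$.

For a fixed smooth function, $\Gamma f$ fluctuates at order $k^{-1/2}\gg\eta$ (see Appendix A). Proposition 2 therefore cannot come from a uniform approximation of the Lagrangian. Its proof adds a sample-dependent correction to $f$ that cancels these fluctuations.

### 3.3 Consequences for Learning

**Proposition 3.** Let $\ell$ be convex and $M$-Lipschitz in its first argument, and fix $\sigma,P_0>0$. For all $n\le N$, all labels and all $\epsilon$ with $P(\epsilon-\sigma)\le P_0$,
$$c\,\eta\,P(\epsilon)-\tilde O(h)\ \le\ \hat P(\epsilon)-P(\epsilon)\ \le\ \tilde O(\eta+h).$$
Here $N_0$ and the constants may also depend on $M$, $\sigma$ and $P_0$.

To compare bandwidths, consider
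$$\hat d(x_i,x_j)=\sup\big\{f(x_i)-f(x_j):\ \max_l\Gamma f(x_l)\le1\big\}.$$
If labels $0$ and $1$ must be interpolated at $x_i$ and $x_j$, the two values in (1) are $d_{\mathcal M}(x_i,x_j)^{-2}$ and $\hat d(x_i,x_j)^{-2}$.

**Proposition 4.** We have
$$\frac{h+\eta}{(\log N)^C}\ \le\ \max_{i,j}\big|\hat d(x_i,x_j)-d_{\mathcal M}(x_i,x_j)\big|\ \le\ (h+\eta)(\log N)^C.$$
Up to logarithms, the smallest error over the bandwidths in Assumption 2 is thus $N^{-2/(2d+3)}$ for $\beta>0$ and $N^{-1/(d+1)}$ for $\beta=0$.

For comparison, the temperature $t=N^{-1/(d+2+\alpha)}$ of Cerviño et al. gives error $N^{-1/(2(d+2+\alpha))}$, up to logarithms.

**Remark 2 (Cost of row normalization).** For every $\beta$, the penalty in (2) is the Dirichlet form of an undirected graph, with edge weights proportional to $\lambda_iW_j(x_i)+\lambda_jW_i(x_j)$. Switching to $\beta=0$ leaves the primal step a Laplacian regularization problem on the same graph.

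## 4 Conclusion

Adaptive Laplacian regularization remains consistent when neither the weights nor the functions are smooth, even with polylogarithmically many neighbors. Its sampling bias has order $k^{-2/3}$ under the symmetric normalization and $k^{-1}$ under row normalization. The exponents are sharp, but we have not optimized the logarithms. The lower bounds concern the programs (2) with a Gaussian kernel. They are not minimax bounds over all estimators.

## A Local Expansion of the Point-Cloud Gradient

Write $L=\log N$, $\delta=k^{-1/2}$, and let $\nu$ be the empirical measure minus $p\,dV$. No exponent hidden in $\tilde O$ depends on $C_0$. We choose $C_0$ last, so that $\tilde O(h^a)$ and $\tilde O(\delta^a)$ are $o(1)$ for the finitely many $a>0$ that occur.

Since $h\ge N^{-1/d}$, Gaussian tails beyond $L$ bandwidths contribute less than any power of $1/N$. We cut these tails off smoothly, and drop the resulting boundary terms, without further comment.

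At $x\in\mathcal M$ we use rescaled normal coordinates $y=\exp_x(hz)$, with $z$ in the ball $B_{10L}\subset T_x\mathcal M\cong\mathbb R^d$. In these coordinates,
$$\frac{y-x}h=z+\tilde O(h),\qquad \frac{|y-y'|}h=|z-z'|+\tilde O(h),\qquad p\,dV=p(x)h^d\big(1+\tilde O(h)\big)dz.\tag{3}$$
The middle estimate also holds for $d_{\mathcal M}(y,y')/h$. Let $\omega=\omega_x$ be the measure $\nu/(p(x)h^d)$, written in the coordinate $z\in B_{10L}$.

**Lemma 1.** With probability at least $1-N^{-2}$, the following hold for all $x\in\mathcal M$.

1. The total variation of $\omega_x$ is $\tilde O(1)$.
2. For all $\psi\in C^d_c(B_{10L})$, we have $\int\psi\,d\omega_x=\tilde O(\delta)\|\psi\|_{C^d}$.
3. Some sample lies within distance $\tilde O(hk^{-1/d})$ of $x$.

*Proof.* Take an $h$-net of $\mathcal M$ with at most $N$ points. In the coordinates at a net point, each axis-parallel box $Q\subset[-20L,20L]^d$ has probability $\tilde O(h^d)$. Bernstein's inequality and a union bound give $\nu(Q)=\tilde O(\delta h^d)$ for all such boxes with corners in $N^{-1}\mathbb Z^d$. Bracketing extends this to all boxes, and (1) follows.

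Integration by parts gives
$$\Big|\int\psi\,d\nu\Big|\le\sup_Q|\nu(Q)|\int|\partial_1\cdots\partial_d\psi|\,dz.$$
The change of coordinates from $x$ to the nearest net point has bounded derivatives, so (2) follows. For (3), a ball of radius $(CL/N)^{1/d}$ is empty with probability at most $N^{-4}$, and we take a union bound over a net. ∎

We work on this event from now on.

**Lemma 2.** Let $z_j$ be the coordinates of the samples in $B_{2L}$. For $\psi\in C^d(B_{2L})$,
$$\sum_jW_j(x)\psi(z_j)=\int g\psi\,dz+\mathcal N(\psi)+\tilde O(\delta^2+h)\|\psi\|_{C^d},$$
where
$$\mathcal N(\psi)=\int g\psi\,d\omega-(1-\beta)(g*\omega)(0)\int g\psi\,dz-\beta\int g\psi\,(g*\omega)\,dz=\tilde O(\delta)\|\psi\|_{C^d}.$$

*Proof.* By (3), $q(y)/p(x)=1+(g*\omega)(z)+\tilde O(h)$ for $|z|\le5L$. By Lemma 1, $g*\omega$ and its derivatives up to order $d$ are $\tilde O(\delta)$ there. Expand $q(x)^{\beta-1}q(y)^{-\beta}$ to first order and integrate against the rescaled empirical measure, which equals $(1+\tilde O(h))dz+\omega$. The Taylor remainder is $\tilde O(\delta^2+h)$ uniformly. The terms that are bilinear in $\omega$ are $\tilde O(\delta^2)\|\psi\|_{C^d}$, again by Lemma 1. ∎

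Let $\kappa=g-g*g$. Taking $\psi=1$ gives the row sum
$$s(x):=\sum_jW_j(x)=1+\beta(\kappa*\omega)(0)+\tilde O(\delta^2+h).\tag{4}$$
Since $(e\cdot z)^2g=\partial_e^2g+|e|^2g$, we also have
$$\xi_e:=\mathcal N\big((e\cdot z)^2\big)=\big(\partial_e^2(g-\beta\, g*g)*\omega\big)(0)+\beta|e|^2(\kappa*\omega)(0).\tag{5}$$
For a fixed smooth $f$ and $e=\nabla f(x)$, Lemma 2 gives $\Gamma f(x)=|e|^2+\xi_e+\tilde O(\delta^2+h)$. The variable $\xi_e$ is a centered empirical average with standard deviation of order $\delta|e|^2$. This is the pointwise noise mentioned in the main text.

## B Proof of Proposition 1

Fix $f$ with $\max_i\Gamma f(x_i)\le1$. None of the events used below depends on $f$.

### B.1 From the Constraint to a Metric

Under $\mathbb E_x$, let $X$ equal $x_j$ with probability $\pi_j(x)=W_j(x)/s(x)$. Define
$$F(x)=\mathbb E_xf(X),\qquad m(x)=\mathbb E_xX,\qquad \Sigma(x)=\frac{\operatorname{Cov}_xX}{h^2},\qquad \mathcal V(x)=\frac{s(x)\operatorname{Var}_xf(X)}{h^2}.$$
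At sample points, $\mathcal V\le\Gamma f\le1$. Differentiation in $\mathbb R^D$ gives $D\pi_j=\pi_j(x_j-m)/h^2$, which is the identity behind Tweedie's formula (Efron, 2011). Hence $DF=\operatorname{Cov}_x(f(X),X)/h^2$, and with Cauchy–Schwarz,
$$Dm=\Sigma,\qquad (e\cdot DF)^2\le\mathcal V\,\frac{e\cdot\Sigma e}{s}.\tag{6}$$
For $x\in\mathcal M$ and a tangent vector $e$ with $|e|\le2$, Lemma 2 gives
$$m(x)-x=\tilde O(h\delta+h^2),\qquad e\cdot\Sigma e=|e|^2+\big(\partial_e^2(g-\beta\, g*g)*\omega\big)(0)+\tilde O(\delta^2+h).\tag{7}$$

We also need some crude regularity. Suppose $d_{\mathcal M}(x_i,x_j)\le3h$. At least $ck$ samples $x_l$ lie within distance $h$ of $x_i$, and each has $\min\{W_l(x_i),W_l(x_j)\}\ge c/k$. The constraints at $x_i$ and $x_j$ then give $|f(x_i)-f(x_j)|\le Ch$. By chaining, for all $i,j$,
$$|f(x_i)-f(x_j)|\le C\big(h+|x_i-x_j|\big).$$
Center $f$ and $X$ at a nearby sample, and differentiate the Gaussian sums that define $\mathcal V$, $\Sigma$ and $s$. Their denominators are bounded below, so their derivatives of each fixed order $j\ge0$ on $\mathcal M$ are $\tilde O(h^{-j})$. In particular, $F$ is $\tilde O(1)$-Lipschitz on $\mathcal M$. Jensen's inequality gives $|F(x_i)-f(x_i)|\le Ch$.

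The bound $\mathcal V\le1$ is known only at samples. We transfer it to averages by a positive quadrature argument (compare Mhaskar et al., 2001). Put $\rho=hk^{-1/(2d)}$.

**Lemma 3.** Let $H:B_\rho\to\mathbb R$ have derivatives of order $4d$ that are $\tilde O(h^{-4d})$. If $H\le0$ on an $o(\rho)$-net of $B_\rho$, then the mean of $H$ over $B_\rho$ is at most $\tilde O(k^{-2})$.

*Proof.* A polynomial of degree less than $4d$ that is nonpositive on a sufficiently fine net of the unit ball has nonpositive mean. Otherwise, normalizing and passing to a limit would give a nonzero, nonpositive polynomial with nonnegative mean.

The Taylor polynomial $Q$ of $H$ satisfies $|H-Q|\le\varepsilon$, where $\varepsilon=\tilde O((\rho/h)^{4d})=\tilde O(k^{-2})$. Applying the previous fact to $Q-\varepsilon$ bounds the mean of $H$ by $2\varepsilon$. ∎

Fix $x,x'\in\mathcal M$ at distance $R\le R_0$, where $R_0$ is a small constant. Let $\Psi$ be Fermi coordinates on a neighborhood of fixed size of the geodesic joining them. Thus $\Psi(0)=x$, $\Psi(Re_1)=x'$, the derivatives of $\Psi$ are uniformly bounded, and $D\Psi$ is an isometry along the first axis.

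Given a smooth function $b$ with $|b|\le h$ and $b'=o(1)$, define
$$a_w(\tau)=\tau e_1+b(\tau)e_2+w,\qquad \gamma=\Psi\circ a_w,\qquad A=\gamma'\cdot\Sigma(\gamma)\gamma',\qquad w\in B_\rho.$$
Let $\langle\cdot\rangle$ denote the integral over $\tau\in[0,R]$, averaged over $w\in B_\rho$. By (6),
$$|(F\circ\gamma)'|\le\sqrt{A/s}+\tfrac12(\mathcal V-1)\sqrt{A/s}.$$
By (4) and (7), $A/s=1+o(1)$. For each $\tau$, the last term is therefore a function of $w$ to which Lemma 3 applies, with the net supplied by Lemma 1(3). Hence
$$|F(x')-F(x)|\le\big\langle\sqrt{A/s}\,\big\rangle+\tilde O(h+k^{-2}R).\tag{8}$$

The noise in $A$ telescopes. Indeed $A=\gamma'\cdot(m\circ\gamma)'$ by (6), so
$$\int_0^RA=\int_0^R|\gamma'|^2+\Big[\gamma'\cdot(m\circ\gamma-\gamma)\Big]_0^R-\int_0^R\gamma''\cdot(m\circ\gamma-\gamma).$$
We have $|\gamma'|^2\le1+b'^2+Ch$ and $|\gamma''|\le C(1+|b''|)$. Together with (7), this gives
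$$\langle A\rangle\le R+R\big(\|b'\|_\infty^2+h\|b''\|_\infty\big)+\tilde O(h).\tag{9}$$

### B.2 The Gain from Sampling Noise

**Lemma 4.** Let $T\ge h$ and $n_0=\lfloor R/T\rfloor$. Let $\psi_0,\dots,\psi_{n_0}$ be deterministic functions on $\mathcal M$ with
$$\sum_n|\psi_n|\le Ch^{1-d},\qquad \sum_n\int|\psi_n|\,p\,dV\le CR,\qquad \operatorname{Var}\psi_n(x_1)\ge cTh^{1-d}\quad(n\ge1).$$
Then, with probability at least $1-N^{-5}$,
$$S:=\nu(\psi_0)+\sum_{n\ge1}|\nu(\psi_n)|\ \ge\ c'\delta\sqrt{h/T}\,R-\tilde O\big(\delta\sqrt{hT}\big).$$

*Proof.* For $n\ge1$ we have $\|\psi_n\|_\infty^2\le N\operatorname{Var}\psi_n(x_1)$. Therefore $Y=\nu(\psi_n)$ satisfies $\mathbb EY^4\le7(\mathbb EY^2)^2$. Hölder's inequality gives $\mathbb E|Y|\ge c(\mathbb EY^2)^{1/2}\ge c\delta\sqrt{hT}$. Thus $\mathbb ES\ge cn_0\delta\sqrt{hT}$.

We use Theorem 1.2 of Klein and Rio (2005). Let $Z$ be the supremum of $\sum_i\phi(x_i)$ over a countable class of centered functions bounded by $1$, and let $v=N\sup_\phi\operatorname{Var}\phi+2\mathbb EZ$. Then
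$$\Pr(Z\le\mathbb EZ-t)\le\exp\big(-t^2/(2v+2t)\big).$$
Now $S$ is the maximum of $\nu(\psi_0+\sum\pm\psi_n)$ over all signs. These functions are bounded by $Ch^{1-d}$ and have variance at most $CRh^{1-d}$. With the stated probability,
$$S\ge\tfrac12\mathbb ES-C\delta\sqrt{hRL}-C\delta^2hL.$$
Conclude with $n_0\ge R/T-1$ and $\sqrt{hRL}\le\varepsilon R\sqrt{h/T}+\varepsilon^{-1}L\sqrt{hT}$ for a small constant $\varepsilon$. ∎

For a kernel $K$ on $\mathbb R^d$, define
$$K^a(\Psi(y))=\frac{1}{p(\Psi(a))h^d}\,K\Big(\frac{y-a}h\Big),$$
and set $K^a=0$ outside the chart. At the points $a=a_w(\tau)$, the differential $D\Psi$ is within $O(h)$ of an isometry. For $K=\kappa$ and $K=\partial_1^2g$, Lemma 1(1) then gives $(K*\omega_{\Psi(a)})(0)=\nu(K^a)+\tilde O(h)$ in the corresponding frame. We divide $[0,R]$ into blocks $I_n=[(n-1)T,nT]$ and a remainder.

**The case $\beta>0$.** Take $T=K_0h\delta^{-2/3}$, with $K_0$ a large constant. Fix a smooth $b_0:[0,1]\to[0,1]$ that vanishes near the endpoints and equals $1$ on $[1/3,2/3]$. On each block, $b$ will be either zero or the bump $hb_0(\tau/T-n+1)$. On the remainder, $b=0$.

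Let $\psi_n$ be the $w$-average of $\int_{I_n}\kappa^{a_w(\tau)}d\tau$ with the bump, minus the same quantity without it. The first two hypotheses of Lemma 4 follow from the Gaussian decay of $\kappa$.

To bound the variance, let $\kappa_\perp(z')=\int\kappa(z_1,z')\,dz_1$. For $\tau$ in the middle fifth of $I_n$ and bounded $z'$,
$$\psi_n(\Psi(\tau,hz'))=\frac{h^{1-d}}{p(\Psi(\tau e_1))}\big(\kappa_\perp(z'-e_2)-\kappa_\perp(z')+o(1)\big),$$
because $T/h\to\infty$ and $\rho/h\to0$. The function $\kappa_\perp$ is the difference of the $N(0,I)$ and $N(0,2I)$ densities on $\mathbb R^{d-1}$. Since $d\ge2$, it is nonzero. It decays at infinity, so it differs from its translate. Hence $\int\psi_n^2\,p\,dV\ge cTh^{1-d}$. The squared mean is $O(T^2)=o(Th^{1-d})$, so the variance hypothesis holds.

Use the bump exactly on those blocks where $\nu(\psi_n)>0$. With $\psi_0=2\langle\kappa^{\tau e_1+w}\rangle+\sum_{n\ge1}\psi_n$, this choice gives $2\langle\nu(\kappa^{a_w})\rangle=S$. By (4) and Lemma 4,
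$$\langle1/s\rangle\le R-c\beta K_0^{-1/2}\delta^{4/3}R+\tilde O(\delta^2R+h).$$
By (9),
$$\langle A\rangle\le R+CK_0^{-2}\delta^{4/3}R+\tilde O(h).$$
The constants $c$ and $C$ do not depend on $K_0$, so the gain exceeds the cost once $K_0$ is large. Inserting $\sqrt{A/s}\le(A+1/s)/2$ into (8), we obtain
$$|F(x')-F(x)|\le(1-c\eta)R+\tilde O(h).\tag{10}$$

**The case $\beta=0$.** Here $s\equiv1$. Take $b=0$ and $T=h$. Let $\psi_0=0$, and let $\psi_n$ be the $w$-average of $\int_{I_n}(\partial_1^2g)^{a_w(\tau)}d\tau$. For bounded $z$, its value at $\Psi((n-1)he_1+hz)$ is
$$h^{1-d}p^{-1}\big(\partial_1g(z)-\partial_1g(z-e_1)+o(1)\big).$$
The hypotheses of Lemma 4 follow as before. With (7), the lemma gives
$$\langle|A-1|\rangle\ge c_1\delta R-\tilde O(\delta^2R+h).$$
Since $(A-1)^2\ge2c_1\delta|A-1|-c_1^2\delta^2$, it follows that $\langle(A-1)^2\rangle\ge c\delta^2R-\tilde O(h)$. For $A$ near $1$,
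$$\sqrt A\le\frac{1+A}2-\frac{(A-1)^2}{10}.$$
Combining these bounds with (8) and (9) gives (10) again.

### B.3 Completion of the Proof

By a union bound, (10) holds for all pairs of points of an $h$-net that are at distance at most $R_0$, with probability at least $1-N^{-3}$. Split any minimizing geodesic into a bounded number of pieces of length at most $R_0/2$, and move their endpoints to the net. This gives
$$|f(x_i)-f(x_j)|\le(1-c\eta)\,d_{\mathcal M}(x_i,x_j)+\tilde O(h)\qquad\text{for all }i,j.$$
The function $\bar f(x)=\min_j\{f(x_j)+(1-c\eta)d_{\mathcal M}(x,x_j)\}$ has the required properties. ∎

## C Proof of Proposition 2

We smooth $f$ and then add a corrector, in the manner of the perturbed test function method (Evans, 1989).

### C.1 Smoothing

The first lemma is a form of the reverse local Poincaré inequality (see Bakry et al., 2014). It says that the smoothed function bends only where the gradient constraint has slack.

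**Lemma 5.** Let $f$ be 1-Lipschitz and let $r>0$ be small. There is $u\in C^\infty(\mathcal M)$ with $\|u-f\|_\infty\le Cr$ such that $v:=1+C_1r-|\nabla u|^2$ satisfies
$$v\ge r,\qquad |\nabla v|\le Cv/r,\qquad |\nabla^ju|\le C_j\sqrt v\,r^{1-j}\quad(j\ge2).$$

*Proof.* Subtract a constant so that $|f|\le\operatorname{diam}\mathcal M$. Extend $f$ to $\mathbb R^D$ by composing with the nearest-point projection and multiplying by a cutoff. The gradient $b$ of the extension satisfies $|b|^2\le1+C\operatorname{dist}(\cdot,\mathcal M)$ almost everywhere.

Convolve the extension with the probability density $\mathcal K(y)\propto\exp(-\sqrt{1+|y|^2/r^2})$, which satisfies $|D^j\mathcal K|\le C_jr^{-j}\mathcal K$. Call the result $\bar u$ and let $u=\bar u|_{\mathcal M}$. Then $\|u-f\|_\infty\le Cr$.

Fix $x\in\mathcal M$, and let $E$ denote the average against $\mathcal K(x-\cdot)$. The vector $e=\nabla u(x)$ is the tangential part of $Eb$. Therefore
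$$E|b-e|^2=E|b|^2-|e|^2\le1+Cr-|e|^2.$$
Taking $C_1=C+1$ gives $v\ge r+E|b-e|^2$. Moreover, $E\big||b|^2-1\big|\le1-|e|^2+2Cr\le C'v$.

Derivatives of $\mathcal K$ integrate to zero, so we may subtract constants when integrating against them. Subtracting $e$ from $b$ gives $|D^j\bar u(x)|\le C_jr^{1-j}\sqrt v$ for $j\ge2$. In the same way, the identity
$$2e\cdot b-1-|e|^2=(|b|^2-1)-|b-e|^2$$
gives $|D^2\bar u(x)e|\le Cv/r$. Passing to covariant derivatives adds lower-order terms with bounded coefficients, and these are absorbed because $v\ge r$. Finally, $\nabla v=-2\nabla^2u\,e$. ∎

**Lemma 6.** There is a smooth radial function $\chi$ on $\mathbb R^d$, supported in the unit ball, with $\|\chi\|_{C^j}=\tilde O(1)$ for each fixed $j$ and $\|g*\chi-g\|_{C^2}\le1/N$.

*Proof.* Let $\vartheta$ be a smooth radial probability density supported in the unit ball, with Fourier transform $\hat\vartheta\ge0$. Put $J=\lceil L\rceil$ and
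$$\hat\chi(\xi)=1-\big(1-\hat\vartheta(\xi/J)\big)^J.$$
Expanding the power shows that $\chi$ is supported in the unit ball. The inequality $0\le\hat\chi\le J\hat\vartheta(\xi/J)$ gives the derivative bounds. Since $0\le1-\hat\chi\le(|\xi|^2/2J^2)^J$, Fourier inversion bounds the last norm by $C(J+d+1)!/J^{2J}\le1/N$. ∎

### C.2 The Corrector

Assume for now that $h\le\delta$. Let $g_L$ be $g$ with a smooth radial cutoff between radii $L-1$ and $L$. Define two smooth functions on $\mathcal M$ by
$$\alpha(y)=\int(\chi-\beta g_L)\,d\omega_y,\qquad \zeta(y)=\int(\chi-g_L)\,d\omega_y.$$
In the coordinates at any $x$, for $|z|\le5L$, they equal $(\chi-\beta g)*\omega_x$ and $(\chi-g)*\omega_x$, up to errors $\tilde O(h)$ in $C^1$. By Lemma 1, $\alpha$, $\zeta$ and $h\nabla\alpha$ are $\tilde O(\delta)$.

The first term in (5) is a derivative in the direction $e$, so a local correction cancels it. The second term must be integrated along that direction. Put $T=h\delta^{-2/3}\le\delta^{1/3}$. For $e\in T_y\mathcal M$ with $|e|\le2$, define
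$$Z(y,e)=|e|^2\int_0^T\Big(1-\frac\tau T\Big)\zeta(\exp_y\tau e)\,d\tau,\qquad \bar Z(y,e)=\frac{|e|^2}T\int_0^T\zeta(\exp_y\tau e)\,d\tau.$$

**Lemma 7.** With probability at least $1-N^{-2}$, uniformly in $(y,e)$,
$$Z=\tilde O(h\delta^{2/3}),\qquad \bar Z=\tilde O(\delta^{4/3}),\qquad D_eZ=\tilde O(h),$$
where $D_e$ is the derivative in the second argument.

*Proof.* Each of $Z$, $T\bar Z$ and the components of $(h/T)D_eZ$ has the form $\nu(\psi)$, with $\psi$ deterministic and
$$|\psi(y')|\le\tilde O(h^{-d})\,|e|\int_0^T\mathbf 1\{d_{\mathcal M}(y',\exp_y\tau e)\le Lh\}\,d\tau.$$
The geodesic is minimizing because $T=o(1)$. Hence $\|\psi\|_\infty=\tilde O(h^{1-d})$ and $\int|\psi|\,p\,dV=\tilde O(T)$. Bernstein's inequality gives $\nu(\psi)=\tilde O(\delta\sqrt{hT})=\tilde O(h\delta^{2/3})$, with failure probability below any fixed power of $1/N$. All three quantities are deterministically $N^C$-Lipschitz in $(y,e)$, so a union bound over a net finishes the proof. ∎

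Take $u$ from Lemma 5 with $r=hL^{C_2}$, where $C_2\ge2$ is chosen below. Let $Y(y)=Z(y,\nabla u(y))$. Integration by parts shows that the derivative of $Z$ along the geodesic flow is $-|e|^2\zeta+\bar Z$. Also $\nabla_{\nabla u}\nabla u=-\frac12\nabla v$. The chain rule and Lemmas 5 and 7 give
$$\nabla u\cdot\nabla Y=-|\nabla u|^2\zeta+\bar Z-\tfrac12D_eZ\cdot\nabla v=-|\nabla u|^2\zeta+\tilde O\big(\delta^{4/3}+hv/r\big).\tag{11}$$

Now define
$$\varphi_0=-\frac{h^2}2\nabla u\cdot\nabla\alpha+\frac\beta2Y,\qquad \varphi(y)=\int h^{-d}\chi\Big(\frac{\exp_y^{-1}y'}h\Big)\varphi_0(y')\,dV(y'),\qquad \hat f=u+\varphi.$$
Both $\varphi_0$ and $\varphi$ are $\tilde O(h\sqrt\eta)$. When $\beta=0$ the term $Y$ is absent, which is why the smaller value of $\eta$ suffices.

### C.3 Verification of the Constraint

The exponents hidden in $\tilde O$ below do not depend on $C_2$ until it is fixed. Fix $x\in\mathcal M$ and put
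$$e=\nabla u(x),\qquad \theta=\frac{h\sqrt{v(x)}}r\in[h,1],\qquad \mathcal E=\theta^2+\eta+h.$$
Since $|\nabla\log v|\le C/r$, the function $v$ is comparable to $v(x)$ on $B_{10L}$. Let $U$, $\Phi$ and $\Phi_0$ be the functions $(u-u(x))/h$, $\varphi/h$ and $\varphi_0/h$, written in the coordinate $z$. Lemmas 5 and 6 give, on $B_{4L}$,
$$\|U-e\cdot z\|_{C^d}=\tilde O(\theta),\qquad \|\Phi\|_{C^d}=\tilde O(\sqrt\eta),\qquad \Phi=\chi*\Phi_0+\tilde O(h).$$

Apply Lemma 2 to $\psi=(U+\Phi-\Phi(0))^2$. This function differs from $(e\cdot z)^2$ by $\tilde O(\theta+\sqrt\eta)$ in $C^d$. Since $\delta\le\sqrt\eta$,
$$\Gamma\hat f(x)=\int gU^2+2\int g\,(e\cdot z)\,\Phi+\xi_e+\tilde O(\mathcal E).\tag{12}$$

**The first integral.** Write $U=e\cdot z+Q$. Gaussian integration by parts gives $\int g\,(e\cdot z)Q=\int g\,e\cdot\nabla Q$. Hence
$$\int gU^2=\int g|\nabla U|^2+\tilde O(\mathcal E)\le1+C_1r-c\,v(x)+\tilde O(\mathcal E).\tag{13}$$

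**The second integral.** By Lemma 6,
$$2\int g\,(e\cdot z)\,\Phi=-2\int(\partial_eg)\,\Phi_0+\tilde O(h).$$
The first part of $\Phi_0$ equals $-\frac12\partial_e\big((\chi-\beta g)*\omega\big)+\tilde O(\theta\delta+h)$. After an integration by parts and another use of Lemma 6, its contribution is
$$-\big(\partial_e^2(g-\beta\, g*g)*\omega\big)(0)+\tilde O(\mathcal E).\tag{14}$$

If $\beta>0$, the second part contributes $-\beta\int(\partial_eg)\,Y/h$. Let $\mathsf e(z)$ be the component vector of $\nabla u$ in normal coordinates at the point $hz$. Then $\mathsf e=e+\tilde O(\theta)$ in $C^1$, and $Y/h=\tilde O(\sqrt\eta)$. We may therefore replace $\partial_eg$ by $\operatorname{div}(g\mathsf e)$ at a cost of $\tilde O(\mathcal E)$. Integrating by parts and using (11), this contribution becomes
$$\beta\int g\,\nabla u\cdot\nabla Y+\tilde O(\mathcal E)=-\beta|e|^2(\kappa*\omega)(0)+\tilde O\big(\mathcal E+hv(x)/r\big).\tag{15}$$

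By (5), the main terms of (14) and (15) add up to $-\xi_e$. Since $\theta^2\le hv(x)/r$, equations (12)–(15) yield
$$\Gamma\hat f(x)\le1+C_1r-c\,v(x)+\tilde O(h/r)\,v(x)+\tilde O(\eta+h).$$
Choose $C_2$ so that the term $\tilde O(h/r)$ is at most $c$. Then $r=\tilde O(h)$, and both claims of Proposition 2 follow.

If $h>\delta$, take $\varphi=0$. In that case $\xi_e=\tilde O(h)$, and (12) and (13) already give the result. ∎

The events of Lemma 1, Section B.3 and Lemma 7 hold together with probability at least $1-1/N$.

## D Proofs of Propositions 3 and 4

**Proof of Proposition 3.** The function $\sqrt P$ is convex, nonincreasing and nonnegative on $[\epsilon-\sigma,\infty)$. Therefore
$$\big|\sqrt{P(\epsilon\pm t)}-\sqrt{P(\epsilon)}\big|\le t\sqrt{P_0}/\sigma\qquad(0\le t\le\sigma).\tag{16}$$
Choose $t=h(\log N)^C$ with $C$ large enough.

Rescale a near-minimizer for $P(\epsilon-t)$ and apply Proposition 2. The loss increases by at most $t$, so
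$$\hat P(\epsilon)\le\big(1+\tilde O(\eta+h)\big)P(\epsilon-t)\le2P_0.$$
Next, rescale a near-minimizer for $\hat P(\epsilon)$ and apply Proposition 1. The loss again increases by at most $t$, so
$$P(\epsilon+t)\le(1-c\eta)^2\hat P(\epsilon).$$
Together with (16), these two inequalities prove the claim. ∎

**Proof of Proposition 4.** Let $\Delta$ be the maximum in the statement. Proposition 1 gives
$$\hat d\le(1-c\eta)\,d_{\mathcal M}+\tilde O(h).$$
Proposition 2, applied to $d_{\mathcal M}(x_j,\cdot)$, gives $\hat d\ge d_{\mathcal M}-\tilde O(h+\eta)$. Hence $\Delta=\tilde O(h+\eta)$.

Some pair of samples is at distance at least $\frac12\operatorname{diam}\mathcal M$. For this pair, the first inequality gives $\Delta\ge c\eta-\tilde O(h)$.

Finally, since $k$ is large, two distinct samples $x_i,x_j$ lie within distance $h/4$ of each other. The function equal to $h/2$ at $x_i$ and to zero elsewhere satisfies $\Gamma f\le s/4\le1$ at every sample. Thus $\hat d(x_i,x_j)\ge h/2$, and so $\Delta\ge h/4$. The two lower bounds together give $\Delta\ge(h+\eta)/(\log N)^C$.

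The sum $h+\eta$ is smallest, up to a constant factor, when $h=\eta$. This gives $h=N^{-2/(2d+3)}$ for $\beta>0$ and $h=N^{-1/(d+1)}$ for $\beta=0$. ∎
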